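# The power and limits of helping lemmas for security protocols with global state

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols with global state can be verified by translating them into multiset rewrite rules and running the tamarin prover. Its backward search often terminates only after the user has supplied inductive helping lemmas. Generating these lemmas automatically is a long-standing goal, which raises the question of what lemmas can establish at all.

We answer this question for the core of tamarin's calculus: constraint solving over free terms, guarded first-order lemmas and trace induction. A property has a proof exactly when it holds in a class of possibly infinite executions that satisfy induction. Every finite saturation of a Horn clause abstraction, by resolution with selection, subsumption and tautology deletion, compiles into a lemma that every fair search proves, once the rules are instrumented to record the abstraction. In contrast, a small bank with two counters, a table of coins and one lock is secure but has no proof, whatever lemmas and event annotations are added, and even with cyclic reasoning on time points. The same holds for a stateless protocol that resolution verifies when it may also delete derivable clauses. Both impossibility results rest on Ajtai's theorem on the pigeonhole principle.

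## 1 Introduction

Two methods dominate the automated analysis of protocols with unboundedly many sessions. ProVerif [4] abstracts a protocol into Horn clauses and saturates them by resolution. The tamarin prover [15] searches backwards from a hypothetical attack through the executions of a multiset rewrite system. The second method makes no abstraction, which matters when a protocol updates a database or a register. Kremer and Künnemann [10] exploited this by compiling an applied pi calculus with a store and locks into rewrite rules.

Backward search, however, easily runs into loops. The user must then find *helping lemmas*, which are proved by induction on the trace and afterwards assumed. Kremer and Künnemann wrote such lemmas by hand for several case studies and proposed to generate them automatically.

Two questions underlie this proposal. Can a generator be guaranteed to succeed on a large class of protocols, for instance wherever the Horn clause method succeeds? And do suitable lemmas always exist for protocols whose security is evident? Undecidability implies that some valid property has no proof, but it gives no reason to expect this of a simple protocol.

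**Contributions.** We study the core of tamarin's calculus. Terms are free, equations having been compiled into rule variants, and the adversary is given by ordinary rules. Associative-commutative operators and the subterm predicate are outside our scope. The results concern this calculus, and we report no experiments.

- We characterize provability. A property is provable with lemmas if and only if it holds in all *inductive pseudo-executions* (Theorem 1). This gives a uniform search that terminates whenever suitable lemmas exist.
- We translate any clause set that is saturated up to subsumption and tautologies into an explicit inductive lemma (Theorem 2). For an instrumented version of the translation of [10], every fair search proves this lemma without guidance (Corollary 1).
- We give a secure bank for which no lemmas exist (Theorem 3). It accepts each coin once, so it never pays for more coins than it issued. Neither extra events nor cyclic proofs make this provable.
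- We give a stateless protocol that is unprovable in the same sense, although resolution verifies it when derivable clauses may be deleted (Theorem 4). Thus Theorem 2 cannot be extended to this optimization.

**Related work.** The constraint solving rules are due to Schmidt et al. [15], and trace induction is developed in Meier's thesis [13]. The closest work on lemma generation is that of Cortier et al. [7], who construct sources lemmas that work well in practice. Their construction does not guarantee termination relative to another proof method. Linker et al. [12] extend tamarin with cyclic proofs, which remove the need for many lemmas. Our impossibility results include this style of reasoning.

SAPIC+ [6] and the translation of Morio et al. [14] let tamarin and ProVerif analyze a common model. They transfer models and verdicts, whereas Theorem 2 transfers proofs. Goubault-Larrecq [8] certifies Horn clause verdicts by searching for finite models. The proof of Theorem 2 adapts Blanchet's completeness argument for resolution with selection [4]. The additional difficulty is to express it with guarded quantifiers, using only facts that occur in the trace and only induction on its last step.

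Nonstandard time was used to characterize program verification methods by Andréka, Németi and Sain [2]. Hetzl and Vierling [9] use weak arithmetic to delimit inductive theorem provers. The combinatorial content of our impossibility results comes from Ajtai [1]. We are not aware of an earlier application of his theorem to protocol verification.

## 2 Preliminaries

**Terms.** Terms are built from a finite signature $\Sigma$, names and variables. There is a sort *msg* with two disjoint subsorts, *fresh* and *pub*, which contain only names and variables. Equality is syntactic. Substitutions respect sorts and are written in postfix notation. We write $\uplus$ and $\subseteq^\#$ for multiset union and inclusion.

**Rules.** A rule consists of premises, actions and conclusions, all of which are facts. Firing an instance consumes its linear premises, requires its persistent premises, adds its conclusions and appends its actions to the trace. A premise $\mathsf{Fr}(n)$ supplies a name that no other such premise supplies. We give every rule the action $\mathrm{Step}()$. An *annotation* adds further actions to rules. These have new symbols, and their arguments are arbitrary terms over the rule's variables.

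**Trace formulas.** The atoms are $\bot$, $t\approx t'$, $i\lessdot j$, $i\doteq j$ and $F@i$, where $i,j$ are time variables. Formulas are built with Boolean connectives and the guarded quantifiers
$$\exists\bar x.\ H@\bar\imath\wedge\psi\qquad\text{and}\qquad\forall\bar x.\ H@\bar\imath\Rightarrow\psi .$$
Here $H@\bar\imath$ abbreviates a conjunction $F_1@i_1\wedge\dots\wedge F_k@i_k$, in which every quantified message or time variable must occur. A *sentence* is a closed formula. We obtain $\psi^{<j}$ and $\psi^{\le j}$ by restricting all time quantifiers of $\psi$ to points before $j$, respectively up to $j$.

A *specification* $\mathcal T=(R,\alpha)$ consists of a finite set of rules and a sentence $\alpha$ that is true on the empty trace. Its executions are those executions of $R$ all of whose prefixes satisfy $\alpha$. We write $\mathit{Safe}$ for $\neg\exists i.\,\mathrm{Bad}()@i$.

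**Processes.** We use the calculus and translation of [10], omitting the public channel from inputs and outputs. Each instruction becomes a few rules linked by control facts. Further rules let the adversary receive, build and send messages. Tests, store operations and locks emit actions, whose meaning is imposed by a sentence $\alpha$ stating the following.

- Initialization occurs at most once, and the actions $\mathrm{Eq}(s,t)$ and $\mathrm{NotEq}(s,t)$ are truthful.
- A successful lookup $\mathrm{IsIn}(s,t)$ follows an $\mathrm{Insert}(s,t)$, with no insert or delete on $s$ in between. A lookup fails only on an undefined key.
- Between two locks on a term, the first is released by its own unlock, before any other operation on that lock.
- A message $t$ from the adversary is announced by an action $\mathrm K(t)$, with no event or other $\mathrm K$ action between the announcement and its use.

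We write $\mathcal T_P$ for the specification consisting of $\alpha$ and the variants of the rules for $P$. We assume a convergent equational theory with finitely many variants, such as pairs and symmetric encryption, and read all symbols in the variants as free.

**Example 1.** Our running example is a bank. Its counters are built from a constant $\varepsilon$ and a unary symbol $s$.

```
P_bank := insert 'issued', ε; insert 'paid', ε; ( !P_wd | !P_dep )

P_wd   := lock 'bank'; lookup 'issued' as x in
            ν c; insert 'issued', s(x); insert <'coin',c>, 'valid';
            unlock 'bank'; out(c)

P_dep  := in(y); lock 'bank';
          lookup <'coin',y> as z in
            ( delete <'coin',y>;
              lookup 'issued' as u in lookup 'paid' as v in
              if u = v then (event Bad(); unlock 'bank')
              else (insert 'paid', s(v); unlock 'bank') )
          else unlock 'bank'
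```

The event Bad signals that a valid coin was presented after all issued coins had been paid for. This never happens. Whenever the lock is free after initialization, the counters hold $s^a(\varepsilon)$ and $s^b(\varepsilon)$, and the table contains exactly $a-b$ coins. A deposit that finds its coin therefore sees $a>b$.

## 3 A calculus for proofs with helping lemmas

### 3.1 Constraint solving and trace induction

For induction we allow one more atom, $\mathit{last}(i)$. It does not occur in specifications or lemmas. The sentence $\psi^-$ is obtained from $\psi$ by restricting every time quantifier to points satisfying $\neg\mathit{last}$.

A *constraint system* is a finite set of formulas in negation normal form, *nodes* and *edges*. A node labels a time variable with a rule instance. An edge joins a conclusion of one node to a premise of another. The following rules replace a system by finitely many cases, or close it.

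1. **Logic.** A conjunction is split, a disjunction branches, and an existential quantifier introduces new variables. A universal formula is instantiated by matching its guard with actions of nodes. A negated action is treated as a universal formula with body $\bot$. The formula $\neg(i\lessdot j)$ branches into $j\lessdot i$ and $i\doteq j$.
2. **Equality.** For $t\approx t'$, apply the most general unifier to the system, or close it if there is none. For $i\doteq j$, replace $i$ by $j$.
3. **Action.** For $F@i$, branch over all rules and their actions. Add a new copy of the rule at $i$ and equate the action with $F$.
4. **Premise.** For a premise other than $\mathsf{Fr}$, branch over all rules and their conclusions. Add a new node and an edge, and equate the two facts.
5. **Uniqueness.** Identify two nodes at the same time, the sources of two edges into one premise, the targets of two edges out of one linear conclusion, two $\mathsf{Fr}$ premises with the same argument, and two last points. Close the system if the rules or positions differ.
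6. **Closure.** Close a system containing $\bot$, $\neg(t\approx t)$, $\neg(i\doteq i)$, or both $\mathit{last}(i)$ and $\neg\mathit{last}(i)$. Also close it if its edges and $\lessdot$ atoms form a cycle or place a point after a last point.

A *refutation* is a finite tree of such steps whose leaves are all closed. A search is *fair* if, on every branch that is not closed, each application that becomes possible is eventually performed on the current instances of the constraints concerned. A fair search from a countable set of sentences also adds each of them eventually.

**Definition 1 (Provability).** A *proof* of $\varphi$ for $(R,\alpha)$ is a sequence of sentences $\varphi_1,\dots,\varphi_m=\varphi$ such that, for each $k$, one of the following holds:

- $\{\alpha,\varphi_1,\dots,\varphi_{k-1},\neg\varphi_k\}$ has a refutation;
- $\varphi_k$ is true on the empty trace and $\{\alpha,\varphi_1,\dots,\varphi_{k-1},\varphi_k^-,\neg\varphi_k\}$ has a refutation.

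The second alternative is trace induction. The sentences $\varphi_1,\dots,\varphi_{m-1}$ are the helping lemmas.

### 3.2 Semantics

A *term model* is a direct limit of a directed system of term algebras over sorted generators, the maps being substitutions. For example, it may contain elements with $x_0=s(x_1)$, $x_1=s(x_2)$, and so on. Finitely many elements and equalities are always represented in a single term algebra of the system. Hence:

> **(U)** If a valuation $\theta$ in a term model solves finitely many equations, then they have a most general unifier $\mu$, and $\theta=\mu\eta$ for some valuation $\eta$.

**Definition 2 (Pseudo-execution).** A *pseudo-execution* $E$ of $R$ is a linearly ordered set of points, each labelled by a rule of $R$ and a valuation in a fixed term model, such that:

- each premise other than $\mathsf{Fr}$ has exactly one edge from an equal conclusion at an earlier point;
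- each linear conclusion has at most one outgoing edge;
- distinct $\mathsf{Fr}$ premises have distinct values.

If there is a greatest point, it may be marked as *last*.

Formulas are evaluated as on ordinary traces. The *prefixes* of $E$ are $E$ and its restrictions $E_{<j}$ and $E_{\le j}$. They are again pseudo-executions.

**Proposition 1.** Let $\Phi$ be a countable set of sentences, possibly using $\mathit{last}$. If a finite subset of $\Phi$ has a refutation, then no pseudo-execution satisfies $\Phi$. If no pseudo-execution satisfies $\Phi$, then every fair search from $\Phi$ terminates with a refutation.

The proof is a tableau argument, given in Appendix A. To account for induction, let
$$\mathrm{Ind}(\psi):=\psi\vee\exists j.\ \mathrm{Step}()@j\wedge\psi^{<j}\wedge\neg\psi^{\le j}.$$

**Definition 3.** A pseudo-execution of $R$ is *inductive* for $(R,\alpha)$ if each of its prefixes satisfies $\alpha$, and satisfies $\mathrm{Ind}(\psi)$ for every sentence $\psi$ without $\mathit{last}$ that is true on the empty trace.

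Every execution of the specification is inductive. So is every prefix of an inductive pseudo-execution.

**Theorem 1.** A sentence is provable for $\mathcal T$ if and only if it holds in every inductive pseudo-execution for $\mathcal T$.

*Proof.* Given a proof, we show by induction on $k$ that $\varphi_k$ holds in every inductive $E$. For the first alternative of Definition 1 this follows from Proposition 1. For the second, suppose that $\varphi_k$ fails in $E$. By $\mathrm{Ind}(\varphi_k)$ there is a point $j$ such that $\varphi_k$ holds in $E_{<j}$ and fails in $E_{\le j}$. With $j$ marked as last, $E_{\le j}$ satisfies $\alpha$, the earlier lemmas, $\varphi_k^-$ and $\neg\varphi_k$. This contradicts Proposition 1.

For the converse we exhibit two families of provable lemmas. By Proposition 1, it suffices to check each induction step in all pseudo-executions. We may assume that a point $\ell$ is marked, since otherwise $\chi^-$ and $\chi$ are equivalent for every $\chi$.

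First, $\mathrm{Ind}(\psi)$ is provable when $\psi$ is true on the empty trace. Assume that it holds in $E_{<\ell}$. A witness $j$ in $E_{<\ell}$ is also a witness in $E$. If there is none, then $\psi$ holds in $E_{<\ell}$, so either $\psi$ holds in $E$ or $\ell$ is a witness.

Second, let
$$\Box\chi:=\chi\wedge\forall j.\ \mathrm{Step}()@j\Rightarrow\chi^{<j}\wedge\chi^{\le j},$$
which says that every prefix satisfies $\chi$. If $\chi$ is provable and true on the empty trace, then $\Box\chi$ is provable by induction, because the prefixes of $E$ are $E$ and the prefixes of $E_{<\ell}$.

Now let $\varphi$ hold in all inductive pseudo-executions. No pseudo-execution satisfies $\neg\varphi$, $\Box\alpha$ and all the sentences $\Box\mathrm{Ind}(\psi)$. By Proposition 1, finitely many of these have a refutation. This gives a proof of $\varphi$. ∎

In particular, a fair search from this last set of sentences terminates with a refutation exactly when some choice of lemmas proves $\varphi$.

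## 4 A translation from saturated clause sets into lemmas

### 4.1 Definition of the translation

Fix a finite set $\Pi$ of action symbols. A *clause* $H\to G$ consists of a finite multiset of facts and a fact, all over $\Pi$. It is a *tautology* if $G\in H$. It *subsumes* $H'\to G'$ if $G\sigma=G'$ and $H\sigma\subseteq^\# H'$ for some $\sigma$.

A selection function picks at most one hypothesis of each clause, and a clause is *solved* if none is picked. Let $F$ be selected in $H\uplus\{F\}\to G$, and let $H'\to G'$ be solved and renamed apart. If $F$ and $G'$ have a most general unifier $\mu$, the *resolvent* is $(H\uplus H'\to G)\mu$.

**Definition 4 (Saturation).** A finite clause set $S$ is a *saturation* of $S_0$ if every clause of $S_0$, and every resolvent of clauses of $S$, is a tautology or is subsumed by a clause of $S$. We write $S_{\mathrm{sol}}$ for the solved clauses of $S$.

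This allows any simplification that replaces a clause by one that subsumes it, such as removing duplicate or useless hypotheses.

For a finite clause set $S$, its *sources formula* $\mathrm{Src}(S)$ is
$$\bigwedge_{p\in\Pi}\forall\bar x,i.\ p(\bar x)@i\Rightarrow\bigvee_{(H\to p(\bar t))\in S}\exists\bar y,\bar\jmath.\ p(\bar t)@i\wedge H@\bar\jmath\wedge\bar\jmath\lessdot i\wedge\bar x\approx\bar t,$$
where $\bar y$ lists the variables of the clause. It says that each action over $\Pi$ is the conclusion of a clause instance whose hypotheses occurred earlier. We want to derive $\mathrm{Src}(S_{\mathrm{sol}})$ from $\mathrm{Src}(S_0)$.

**Example 2.** Let $S_0$ consist of the solved clauses $\to Q(a,\varepsilon)$ and $Q(x,y)\to Q(x,s(y))$, and of $Q(x,y)\to P(x)$ with its hypothesis selected. Adding $\to P(a)$ gives a saturation. But the induction step for $\mathrm{Src}(S_{\mathrm{sol}})$ fails: an infinite descending chain of actions $Q(b,\cdot)$ may be followed by a last action $P(b)$. We need a further conjunct,
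$$\forall x,y,i.\ Q(x,y)@i\Rightarrow x\approx a\vee\exists j.\,P(x)@j .$$

In general we add one conjunct for each way in which some hypotheses of a clause may already have occurred. Let $S^+$ be $S$ together with the *identity clauses* $p(\bar w)\to p(\bar w)$ for $p\in\Pi$. These added clauses have no selected hypothesis, but we do not count them in $S_{\mathrm{sol}}$. Every clause of $S_0$ and every resolvent of $S$ is subsumed by a clause of $S^+$.

Let $C=(A\uplus B\to G)\in S^+$. Let $\bar x$ be the variables of $A$, and $\bar z$ the other variables of $C$. A *candidate* for $(C,A)$ consists of a clause $A'\uplus B'\to G'$ of $S^+$, renamed apart, and an injection $\pi$ from $B'$ to $B$, such that:

1. $A'$ does not contain the selected hypothesis;
2. the equations $G'=G$ and $F=\pi(F)$, for $F\in B'$, have a most general unifier $\mu$ when the $\bar z$ are treated as constants;
3. no member of $\bar z$ occurs in $A\mu$ or $A'\mu$.

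We take the variables in the range of $\mu$, other than $\bar z$, to be new. Writing $\bar y$ for the variables of $A\mu$ and $A'\mu$, we set
$$\mathrm{Red}(C,A):=\forall\bar x,\bar\imath.\ A@\bar\imath\Rightarrow\bigvee_{\text{candidates}}\exists\bar y,\bar\jmath.\ A\mu@\bar\imath\wedge A'\mu@\bar\jmath\wedge\bar x\approx\bar x\mu .$$

**Definition 5.** The lemma $\Lambda_S$ is the conjunction of $\mathrm{Src}(S_{\mathrm{sol}})$ and of all $\mathrm{Red}(C,A)$, where $C\in S^+$ and $A$ is a submultiset of the hypotheses of $C$.

Thus $\Lambda_S$ is a computable conjunction of guarded $\forall\exists$ sentences.

### 4.2 Correctness of the translation

**Theorem 2.** Let $S$ be a saturation of a finite set $S_0$. Then $\Lambda_S$ is true on the empty trace and, for any set of rules, every fair search refutes
$$\{\mathrm{Src}(S_0),\ \Lambda_S^-,\ \neg\Lambda_S\}.$$
Hence, whenever $\mathrm{Src}(S_0)$ is provable, one further trace induction proves $\Lambda_S$, and with it $\mathrm{Src}(S_{\mathrm{sol}})$.

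We first show that $\mathrm{Red}(C,A)$ says something about all values of $\bar z$, although a guarded formula cannot quantify over them.

Let $E$ be a pseudo-execution over $U$. Let $\widehat U$ be the term model obtained by freely adding infinitely many new generators of each sort. Consider a multiset $\mathbf B$ of facts and a fact $\mathbf G$ over $\widehat U$. We call $(\mathbf B,\mathbf G)$ *reduced in $E$* if there are a clause $A'\uplus B'\to G'$ of $S^+$, with no selected hypothesis in $A'$, and a valuation $\theta'$ in $\widehat U$, such that
$$G'\theta'=\mathbf G,\qquad B'\theta'\subseteq^\#\mathbf B,\qquad\text{all facts of }A'\theta'\text{ are actions of }E .$$

**Lemma 1.** Let $C=(A\uplus B\to G)\in S^+$. Then $E$ satisfies $\mathrm{Red}(C,A)$ if and only if $(B\theta,G\theta)$ is reduced in $E$ for every valuation $\theta$ in $\widehat U$ such that $A\theta$ consists of actions of $E$.

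*Proof.* Assume $\mathrm{Red}(C,A)$ and take such a $\theta$. The disjunct of some candidate holds for the values $\bar x\theta$. Extend its witnesses for $\bar y$ to a valuation $\eta$ with $\bar z\eta=\bar z\theta$. Then $\mu\eta$ agrees with $\theta$ on $C$, and its restriction to the candidate clause is the required $\theta'$.

Conversely, take values of $\bar x,\bar\imath$ satisfying $A@\bar\imath$. Extend them to $\theta$ by sending $\bar z$ to distinct new generators of the same sorts. Since $(B\theta,G\theta)$ is reduced, we obtain a clause, a valuation $\theta'$ and an injection $\pi$ such that $\theta\cup\theta'$ solves the equations of condition 2. The new generators behave as constants. By (U), the unifier $\mu$ exists and $\theta\cup\theta'=\mu\eta$ for some $\eta$.

The facts of $A\mu\eta$ and $A'\mu\eta$ are actions of $E$, so they contain no new generator. Therefore condition 3 holds and $\bar y\eta$ lies in $U$. We have a candidate whose disjunct is true. ∎

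*Proof of Theorem 2.* On the empty trace all conjuncts are vacuous, except those of the form $\mathrm{Red}(C,\emptyset)$. These hold by Lemma 1, taking $C$ itself with $A'=\emptyset$.

By Proposition 1, it remains to show that a pseudo-execution $E$ satisfying $\mathrm{Src}(S_0)$ and $\Lambda_S^-$ satisfies $\Lambda_S$. We may assume that $E$ has a marked point $\ell$, so that $E_{<\ell}$ satisfies $\Lambda_S$. Call a fact *old* if it is an action of $E_{<\ell}$.

*The sources formula.* Only an action $F$ at $\ell$ needs consideration. By $\mathrm{Src}(S_0)$ and subsumption, $F=G\theta$ for a clause $C=(H\to G)$ of $S^+$ with $H\theta$ old. By $\mathrm{Red}(C,H)$ and Lemma 1, the pair $(\emptyset,F)$ is reduced in $E_{<\ell}$. The witnessing clause has $B'=\emptyset$, so it has no selected hypothesis and all its instantiated hypotheses are old.

If this clause is in $S_{\mathrm{sol}}$, we are done. Otherwise it is an identity clause. Then $F$ is old, and we apply $\mathrm{Src}(S_{\mathrm{sol}})$ in $E_{<\ell}$. Thus $E$ satisfies $\mathrm{Src}(S_{\mathrm{sol}})$. In particular:

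> $(*)$ Every action of $E$ over $\Pi$ is the conclusion of an instance of a clause of $S_{\mathrm{sol}}$ whose hypotheses are old.

*The remaining conjuncts.* Fix $(A\uplus B\to G)\in S^+$ and $\theta$ such that $A\theta$ consists of actions of $E$. A *presentation* is a clause $C_1=(A_1\uplus N_1\uplus B_1\to G_1)$ of $S^+$ with a valuation $\theta_1$ such that

- $G_1\theta_1=G\theta$ and $B_1\theta_1\subseteq^\# B\theta$;
- $A_1\theta_1$ consists of old facts, and $N_1\theta_1$ of actions of $E$.

The given clause is a presentation, with $A_1=\emptyset$ and $N_1=A$. Choose a presentation with $|N_1|$ minimal.

By $\mathrm{Red}(C_1,A_1)$, the pair $(N_1\theta_1\uplus B_1\theta_1,\,G\theta)$ is reduced in $E_{<\ell}$. Split the part $B'$ of the witnessing clause according to whether a hypothesis is matched into $N_1\theta_1$ or into $B_1\theta_1$. This gives a presentation whose middle part is no larger. We may therefore assume that $A_1$ contains no selected hypothesis.

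Suppose that the selected hypothesis $F$ lies in $N_1$. By $(*)$, $F\theta_1$ is the conclusion of a solved clause instance with old hypotheses $\mathbf H$. By (U), the two clauses have a resolvent, and one of its instances is
$$A_1\theta_1\uplus\mathbf H\uplus(N_1\setminus\{F\})\theta_1\uplus B_1\theta_1\to G\theta .$$
A clause of $S^+$ subsumes this resolvent. Since subsumption uses multiset inclusion, that clause gives a presentation whose middle part has fewer than $|N_1|$ elements. This contradicts minimality.

Hence $A_1\uplus N_1$ contains no selected hypothesis, and $(B\theta,G\theta)$ is reduced in $E$. Lemma 1 concludes the proof. ∎

### 4.3 Application to processes

Assume that, in every rule of $\mathcal T_P$, each variable occurs in a premise, is public, or is the result of a lookup. In an execution, every fresh name then first appears at its $\mathsf{Fr}$ premise.

We define an instrumented specification $\mathcal T_P^\circ$, borrowing ProVerif's representation of names.

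- In a rule with a premise $\mathsf{Fr}(n)$, replace the other occurrences of $n$ by $a(\bar u,n)$. Here $a$ is a new symbol specific to this premise, and $\bar u$ lists the arguments of the premises other than $\mathsf{Fr}$. The adversary gets no rule for applying $a$.
- Give all other variables of sort *fresh* the sort *msg*.
- Record every conclusion by an action with a corresponding new symbol.

Every execution of $\mathcal T_P$ lifts to $\mathcal T_P^\circ$, by replacing names with these terms in order of creation. The replacement is injective, and it preserves and reflects matching against patterns over $\Sigma$. It therefore preserves $\alpha$ and the occurrence of Bad. So *Safe* holds for $\mathcal T_P$ if it holds for $\mathcal T_P^\circ$.

The set $\mathrm{Horn}(P)$ has one clause for each action $G$ of each rule of $\mathcal T_P^\circ$. Its conclusion is $G$. Its hypotheses are the recorded forms of the premises other than $\mathsf{Fr}$, together with $\mathrm{Insert}(s,t)$ if the rule has an action $\mathrm{IsIn}(s,t)$. If the rule has an action $\mathrm{Eq}(s,t)$, we apply the unifier of $s$ and $t$, and omit the clause if there is none. This is the familiar abstraction in which a cell may return any value written to it.

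**Corollary 1.** Under the assumption above, let $S$ be a saturation of $\mathrm{Horn}(P)$. Then $\mathrm{Src}(\mathrm{Horn}(P)),\Lambda_S$ is a proof for $\mathcal T_P^\circ$, and every fair search finds its refutations. If no solved clause concludes $\mathrm{Bad}()$, the same holds with *Safe* appended.

*Proof.* Consider a pseudo-execution satisfying $\alpha$. Its edges provide the recorded premises at earlier points, and $\alpha$ provides the earlier inserts and the equalities. By (U), it satisfies $\mathrm{Src}(\mathrm{Horn}(P))$. Now apply Proposition 1 and Theorem 2. If no solved clause concludes Bad, then *Safe* is a conjunct of $\mathrm{Src}(S_{\mathrm{sol}})$. ∎

The sources formula remains true if we delete hypotheses, or unfold a hypothesis against all clauses for its symbol. The corollary therefore also applies after control facts have been unfolded away.

The lemma $\Lambda_S$ is obtained even when the abstraction has false attacks. It can then be assumed in a search that treats the store and the locks exactly.

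## 5 Case studies

We now show that two secure protocols have no proof.

| Protocol | Global state | Reason for security | Proof with lemmas |
|---|---|---|---|
| Bank | two counters, a coin table, one lock | counting | none |
| Checksum service | none | parity | none |

### 5.1 Attacks in a model of bounded arithmetic

By Theorem 1, it suffices to construct an inductive pseudo-execution containing Bad. We use the following result.

**Theorem (Ajtai [1]).** There is a model $M$ of the arithmetic $I\Delta_0(\rho)$, and an $n\in M$, such that the relation $\rho$ is a bijection from $\{0,\dots,n\}$ onto $\{0,\dots,n-1\}$.

Here $I\Delta_0(\rho)$ consists of the basic axioms for $0,1,+,\cdot,<$ and induction for all formulas with bounded quantifiers, including those mentioning $\rho$. We fix $M$ and $n$. *Definable* will mean definable by such a formula with parameters. Every nonempty bounded definable set of tuples has a lexicographically least element.

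**Long terms.** Fix a set $\Delta$ of unary symbols. A *word* is a definable map from an interval $[0,m)$ of $M$ to $\Delta$. Let $U_M$ be the algebra generated by the words, the public names, fresh names indexed by $M$, and infinitely many spare generators of each sort. The only identifications are that $\varepsilon$ is the empty word and that $a(w)$ is the word $a\cdot w$, for $a\in\Delta$. Appendix B checks that $U_M$ is a term model.

**Definition 6.** A pseudo-execution over $U_M$ is *definable* if its points form an interval $[0,N)$ of $M$ and the following conditions hold.

- There is a family $D=(d_k)_{k<K}$, with $K\in M$, of words and fresh names, closed under deleting the first letter of a word. The length and letters of $d_k$, or its index as a name, are definable from $k$.
- There are finitely many rule instances with placeholders, such that each label is one of them filled with members of $D$. The choice of the instance and of the indices is definable from the point.
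- The edge relation is definable.

**Cyclic proofs.** To include reasoning in the style of [12], we use a liberal definition. A *cyclic refutation* is a finite directed graph of constraint systems, rooted at the system to be refuted. Each arc carries inequalities $i'\le i$ or $i'<i$, where $i$ is a time variable of its source and $i'$ one of its target. We require two conditions.

- In any pseudo-execution, each solution of a vertex yields a solution of some successor, satisfying the inequalities on the arc.
- Along every infinite path, from some position on, the inequalities form a chain with infinitely many strict steps.

This covers the rules of Section 3, case distinctions, weakening and back-links under substitutions. An ordinary refutation is the special case of a tree.

**Proposition 2.** Let $E$ be a definable pseudo-execution of $R$, all of whose prefixes satisfy $\alpha$. If $E$ contains Bad, then *Safe* is not provable for any annotation of $(R,\alpha)$, even if Definition 1 allows cyclic refutations.

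The proof is in Appendix B. Its main step is that guarded quantifiers become bounded quantifiers in $M$.

### 5.2 The bank

**Theorem 3.** No trace of $P_{\mathrm{bank}}$ contains Bad. Nevertheless, *Safe* is not provable for any annotation of $\mathcal T_{P_{\mathrm{bank}}}$, even with cyclic refutations.

*Proof.* Security was shown in Example 1. Take $\Delta=\{s\}$ and write $s^k$ for the word of length $k$. We concatenate the following blocks of rule instances.

1. An initial block initializes both counters, reaches the two replications and gives the channel name to the adversary.
2. For each $k<n$, a block runs $P_{\mathrm{wd}}$. It reads $s^k$, writes $s^{k+1}$, creates a coin $c_k$, stores it and passes it to the adversary.
3. For each $j\le n$, a block runs $P_{\mathrm{dep}}$ on the coin $c_{\rho(j)}$. It finds and deletes the coin, and reads $u=s^n$ and $v=s^j$. If $j<n$ it writes $s^{j+1}$. If $j=n$ it raises Bad.

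Each lock uses its own fresh label, distinct from all coins. The adversary builds and sends each message immediately before it is used.

Blocks of the same kind have the same finite length, so positions and labels are definable. We take $D$ to consist of the names used and the words $s^k$ with $k\le n$. Every edge lies within a block, comes from a persistent fact of the initial block, or carries the persistent knowledge of $c_{\rho(j)}$ from withdrawal $\rho(j)$ to deposit $j$. We thus have a definable pseudo-execution.

We check $\alpha$ on an arbitrary prefix. Initialization occurs at most once. The tests are truthful, since $s^j=s^n$ exactly when $j=n$. Each lookup of a counter returns the value of its most recent insert. The coin looked up in deposit $j$ was inserted once, in withdrawal $\rho(j)$. Because $\rho$ is injective, no earlier deposit has deleted it. No lookup fails. Each block releases the lock before the next block begins, and each message is announced immediately before its use.

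Proposition 2 now applies. ∎

**Remark 1.** The built-in adversary of tamarin uses further solving rules, which express that deconstruction chains are finite and that deductions are in normal form [15]. In this attack the adversary deconstructs nothing and deduces each message once, so those conditions do not exclude it.

### 5.3 A checksum service

Our second protocol stores nothing. It hands out encrypted tokens containing one or two bit strings and their parity. Bits are unary symbols, and subscripts are added modulo 2. Its commands are described by the following clauses, for all $a,b,c,d\in\{0,1\}$:

$$\begin{array}{lrcl}
(1)&&\to&T_0(\varepsilon)\\
(2)&T_c(x)&\to&T_{c+a}(a\cdot x)\\
(3)&T_c(x),\ T_d(y)&\to&Z_{c+d}(x,y)\\
(4)&Z_c(x,a\cdot y)&\to&Z_{c+a+b}(b\cdot x,y)\\
(5)&Z_c(a\cdot x,y)&\to&Z_c(x,a\cdot y)\\
(6)&Z_c(x,a\cdot y)&\to&Z_{c+a}(x,y)\\
(7)&Z_1(\varepsilon,\varepsilon)&\to&\mathrm{Bad}()
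\end{array}$$

The token for $T_c(x)$ is $\mathit{senc}(t_c(x),k)$, and the token for $Z_c(x,y)$ is $\mathit{senc}(z_c(x,y),k)$, where $t_c$ and $z_c$ are free symbols. The process $P_{\mathrm{sum}}$ creates $k$ and runs one replicated thread for each clause. A thread inputs the tokens of the hypotheses, by pattern matching, and then outputs the token of the conclusion or raises Bad.

The usual Horn clauses for this process are (1)–(7), where each $T$ or $Z$ atom stands for $\mathrm{att}(\text{its token})$ and $k$ is a private constant. To these one adds the adversary's clauses for its own names, function application, projection and decryption.

Call a solved clause *derivable* if its conclusion follows from its hypotheses by the other solved clauses already present. Deleting such clauses is one of ProVerif's optimizations [5].

**Theorem 4.**

1. No trace of $P_{\mathrm{sum}}$ contains Bad.
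2. For a suitable selection function, resolution on its usual clauses, with deletion of tautologies, subsumed clauses and new derivable clauses, terminates without a solved clause for Bad.
3. *Safe* is not provable for any annotation of $\mathcal T_{P_{\mathrm{sum}}}$, even with cyclic refutations.

*Proof.* **Part 1.** By induction on the execution, $k$ stays secret, every accepted token was output earlier, and its subscript is the parity of the number of ones in its strings. So the token for $Z_1(\varepsilon,\varepsilon)$ is never available.

**Part 2.** Select $\mathrm{att}(k)$ if it is a hypothesis. Otherwise select the first hypothesis, if any, that is neither $\mathrm{att}(x)$ nor $T_c(x)$ with $x$ a variable. The initial solved clauses are (1)–(3) and the adversary's clauses for names and function application.

None of their conclusions unifies with $\mathrm{att}(k)$, so a clause with this hypothesis has no resolvent with them. The projection and decryption clauses yield only tautologies and clauses with the hypothesis $\mathrm{att}(k)$. Resolving a token with the adversary's encryption clause also produces this hypothesis.

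In the remaining steps, a $Z$ hypothesis resolves with (3), a hypothesis $T_c(a\cdot x)$ with (2), and $T_0(\varepsilon)$ with (1). After two steps, (4), (5) and (6) give clauses with hypotheses $T_c(x),T_d(y)$ and with the respective conclusions
$$Z_{c+d+b}(b\cdot x,y),\qquad Z_{c+d+a}(x,a\cdot y),\qquad Z_{c+d}(x,y).$$
These are derivable from (2) and (3), and are deleted. Clause (7) has finitely many descendants, each containing $T_1(\varepsilon)$ or $\mathrm{att}(k)$. No solved clause is added, and resolution terminates.

**Part 3.** Take $\Delta=\{0,1\}$ and $m=2n+1$. We define words $w_0,\dots,w_{2n+1}$ of length $m$. For $j\le n+1$:

- for $p\le n$, letter $p$ of $w_j$ is 1 if and only if $p<j$;
- for $q<n$, letter $n+1+q$ of $w_j$ is 1 if and only if $q=\rho(p)$ for some $p<j$.

Then $w_0=0^m$, and $w_{n+1}=1^m$ because $\rho$ is onto. For $i\le n$, let $w_{n+1+i}=0^{2i}1^{m-2i}$. The last word is $0^{2n}1$. Since $\rho$ is injective, consecutive words differ in exactly two positions, and these positions are definable from $j$.

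The adversary first obtains $Z_0(\varepsilon,w_0)$ by (1), then $m$ uses of (2), then (3).

To pass from $Z_0(\varepsilon,w_j)$ to $Z_0(\varepsilon,w_{j+1})$, it uses (4) $m$ times and then (5) $m$ times. After $p$ uses of (4), its token is $Z_c(x,y)$, where

- $x$ is the reversal of the first $p$ letters of $w_{j+1}$;
- $y$ is $w_j$ without its first $p$ letters;
- $c=1$ if and only if exactly one of the two differing positions is below $p$.

Consecutive tokens are related by (4), and $c=0$ when $p=m$. The uses of (5) move the letters of $w_{j+1}$ back one at a time. Finally, $m$ uses of (6) lead from $Z_0(\varepsilon,0^{2n}1)$ to $Z_1(\varepsilon,\varepsilon)$, and (7) raises Bad.

After an initial block that creates $k$, each command is executed by a block of rules whose length depends only on its number in (1)–(7). Its input comes from the preceding block, except that (3) also uses the output of (1). Let $D$ consist of $k$, the suffixes of the $w_j$ and the reversals of their prefixes. The resulting pseudo-execution is definable. Each message is announced immediately before its use, and there are no tests, store operations or locks. So all prefixes satisfy $\alpha$, and Proposition 2 applies. ∎

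**Corollary 2.** Read $T_c$ and $Z_c$ as predicate symbols. For every selection function, every saturation of (1)–(7) in the sense of Definition 4 contains a solved clause concluding Bad.

*Proof.* Turn each clause into a rule over persistent facts that records its conclusion as an action. The sources formula of (1)–(7) holds in every pseudo-execution of these rules, and is therefore provable. A saturation without a solved clause for Bad would prove *Safe*, by Theorem 2. The attack above, with one point per command, excludes this by Proposition 2. ∎

## 6 Conclusion

In tamarin's core calculus, helping lemmas prove exactly the properties that hold in all inductive pseudo-executions. They can be generated from any saturation up to subsumption and tautologies, with a guarantee that fair search proves them for the instrumented rules. They cannot establish the counting invariant of a simple bank, nor a parity invariant that resolution finds with one more optimization.

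For these two protocols, no improvement in lemma generation or search heuristics can help. One must add a stronger proof principle, or change the rules beyond annotating them. Our results leave open what can be gained from auxiliary state, or from predicates defined by recursion over the trace.

## A Proofs of Section 3

*Proof of Proposition 1.* A *solution* of a constraint system in $E$ is a valuation that satisfies its formulas and maps its nodes and edges to those of $E$. Each rule turns a solution into a solution of one of its cases. For Equality this is (U). For Action, Premise and Uniqueness it follows from Definition 2, and for Logic from the meaning of formulas. A closed system has no solution. This proves the first claim.

For the second claim, suppose that a fair search does not produce a refutation. Its tree is finitely branching, so by König's lemma it has a maximal branch $\Gamma_0,\Gamma_1,\dots$ that is never closed. Each step applies a substitution, possibly the identity, and adds constraints. Take the direct limits of the term algebras and of the sets of time variables along these substitutions. We obtain a term model and a set of points.

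Every time variable is introduced with a node or with an action atom. By fairness, every point therefore has a label, which is unique by Uniqueness. Premise and Uniqueness give the conditions on edges and $\mathsf{Fr}$ premises. Indeed, a violation involves finitely many equalities, so it would appear at a finite stage and would later be resolved or closed.

For the same reason, the edges and $\lessdot$ atoms generate a strict partial order. At most one point is last, and no point lies above it. Extend the order to a linear order, with the last point greatest if there is one. This defines a pseudo-execution $E$.

We show by induction on the logical structure that every formula on the branch holds in $E$.

- Positive atoms hold by construction, Equality and Action.
- If a negated equality or negated $\mathit{last}$ atom were false, this would be visible at a finite stage and the branch would close. A negated order atom holds by its case distinction.
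- Conjunctions, disjunctions and existential formulas hold by Logic and the induction hypothesis.
- If the guard of a universal formula matches actions of $E$, the match is represented at a finite stage. By fairness the corresponding instance is added, and it holds by the induction hypothesis. This includes negated actions.

Hence $E$ satisfies $\Phi$. ∎

## B Proofs of Section 5

**Lemma 2.** $U_M$ is a term model.

*Proof.* Words of finite length are ground terms. Call two other words *close* if they become equal after deleting finitely many leading letters from each. This is an equivalence relation.

Take finitely many elements of $U_M$. For each class represented among their words, choose one common suffix of those words, obtained by such deletions. If $u\cdot w=u'\cdot w'$ for chosen suffixes $w,w'$ and finite words $u,u'$, then $w$ and $w'$ are close, so $w=w'$. Comparing lengths then gives $u=u'$. The chosen suffixes, with the fresh names and spare generators involved, therefore freely generate a subalgebra containing the given elements. So $U_M$ is a directed union of term algebras. ∎

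**Lemma 3.** Let $E$ be a definable pseudo-execution with points $[0,N)$.

1. For every sentence $\psi$, the set of $m\le N$ such that $E_{<m}$ satisfies $\psi$ is definable.
2. For every constraint system $\Gamma$, the set of values of its time variables that extend to a solution in $E$ is definable.

*Proof.* **Part 1.** The sorts of members of $D$ are definable, as are the relations $d_k=d_{k'}$, $d_k=\varepsilon$ and $d_k=a\cdot d_{k'}$. Since $D$ is closed under subterms, induction on terms shows that equality between two fixed terms filled with members of $D$ is definable from the indices.

A guarded message variable ranges over subterms of action arguments. Each such subterm is one of finitely many fixed terms filled with members of $D$. Its quantifier can thus be replaced by a finite disjunction or conjunction of quantifiers bounded by $K$. Time quantifiers are bounded by $m$.

**Part 2.** The free message variables $\bar x$ of $\Gamma$ need not be guarded, so we must also bound their range. By part 1, satisfaction of $\Gamma$ is expressed by a bounded formula with additional atoms. These atoms are equations between finitely many fixed terms, filled with $\bar x$ and members of $D$. Let $e$ bound the depth of these terms.

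Given values $\bar v$ for $\bar x$, let $Y$ consist of $D$ and the subterms of $\bar v$ at depth at most $e$. The size of $Y\setminus D$ is bounded by an ordinary integer independent of $\bar v$. Define $h$ on $Y$, by recursion on the finite part $Y\setminus D$, as follows.

- If $y\in D$, or $y$ is a public name occurring in the fixed terms, let $h(y)=y$.
- Otherwise, if $y=f(\bar y)$ with $f\in\Sigma$ and all of $\bar y$ in $Y$, let $h(y)=f(h(\bar y))$.
- Otherwise, let $h(y)$ be a spare generator of the same sort, distinct for distinct $y$.

By induction, $h(y)\in D$ only if $y\in D$, and $h$ is injective. The set $h(Y)$ is closed under subterms. For $y,\bar y$ in $Y$, we have $y=f(\bar y)$ if and only if $h(y)=f(h(\bar y))$.

Each additional atom either has a clash of symbols, or decomposes into equations with a variable on one side and a term of depth at most $e$ on the other. If such an equation holds for $\bar v$, the values of all its subterms lie in $Y$, so it holds for $h(\bar v)$. If it holds for $h(\bar v)$, those values lie in $h(Y)$, so it holds for $\bar v$.

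Thus $\bar v$ and $h(\bar v)$ satisfy the same atoms, for all choices of members of $D$. Up to renaming spare generators, $h(\bar v)$ is one of finitely many fixed tuples of terms filled with members of $D$. The existential quantifier over $\bar x$ is therefore again a finite disjunction of bounded quantifiers. ∎

**Lemma 4.** A constraint system with a cyclic refutation has no solution in a definable pseudo-execution.

*Proof.* The condition on infinite paths is the size-change termination condition. We use Lee's theorem [11], also stated in [3]. It assigns to each vertex a rank, built with min and max from finitely many lexicographically ordered tuples of its variables and integer constants. The rank strictly decreases along an arc whenever the variables take natural number values satisfying the inequalities of that arc.

A comparison between two ranks depends only on the relative order of finitely many variables and constants. Any such arrangement in $M$ also occurs in $\mathbb N$, so the rank also decreases for values in $M$.

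Suppose that the root has a solution. By Lemma 3, the ranks of all solutions of all vertices form a nonempty bounded definable set of tuples. Choose a solution of least rank. It yields a solution of a successor vertex with smaller rank, a contradiction. ∎

*Proof of Proposition 2.* An annotation leaves $E$ definable. It does not affect $\alpha$, because its symbols are new. Every prefix of $E$ has the form $E_{<m}$ with $m\le N$, and is definable too.

Let $\psi$ be true on the empty trace and false on $E_{<m}$. By Lemma 3, there is a least $m'\le m$ such that $\psi$ fails on $E_{<m'}$. Then $m'>0$, and the point $m'-1$ witnesses $\mathrm{Ind}(\psi)$ in $E_{<m}$. Hence $E$ is inductive.

We now repeat the first paragraph of the proof of Theorem 1 for the prefixes of $E$, using Lemma 4 in place of Proposition 1. It shows that $E$ satisfies every sentence provable with cyclic refutations. Since $E$ contains Bad, *Safe* is not among them. ∎
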